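# Randomized Attack-Robust Submodular Maximization for Isolated Robot Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robot teams that maximize a submodular objective in $K$ cliques that exchange no messages. An attacker observes all chosen actions and then disables up to $\alpha$ robots. A central planner gains nothing by randomizing against such an attacker. We ask whether the cliques do, and find that the answer depends on whether they share one random bit. Let $\alpha\le K/2$. Deterministic cliques lose a factor $\Omega(K)$ against the robust optimum. We give an algorithm, *Hedged Robust Maximization* (`HRM`), that uses one shared bit and loses $O(\alpha+\sqrt K)$. This is optimal even with unlimited shared randomness and computation. With independent coins only, and cliques of more than $\alpha$ robots, the optimal loss is $\alpha+\sqrt K(\alpha+1)^{1/4}$ up to a factor $O(\log K)$. That factor is constant when $\alpha=\Theta(K^c)$ with $c\neq2/3$. For $\alpha=\sqrt K$, one shared bit thus lowers the optimal loss from $\Theta(K^{5/8})$ to $\Theta(K^{1/2})$. No bound depends on curvature.

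## I. Introduction

Large robot teams often have to act before information can cross the team. Two examples are:

- *Target tracking:* aerial robots pick trajectories while the targets move and try to blind their cameras;
- *Disaster response:* separate squads search overlapping areas without radio contact.

For such tasks, Zhou, Tzoumas, Pappas, and Tokekar [1] proposed *Distributed Robust Maximization* (`DRM`). It splits the team into $K$ cliques, each of which plans alone against $\alpha$ worst-case attacks. `DRM` and its refinement `IDRM` secure a fraction $(1-\nu_f)/2$ of the optimum, where $\nu_f$ is the curvature of the objective. This fraction is zero as soon as two robots can cover the same targets.

The obstacle is that isolated cliques may duplicate each other's work. The natural remedy is to hedge, by sometimes playing a locally inferior action. But the attacker of [1] moves last. It can remove the robots whose gamble succeeded and leave those whose gamble failed. In this paper, we ask:

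*How much is randomization worth to isolated cliques when the attacker sees every coin toss?*

**Related work.** Centralized maximization against removals is studied in [2]–[4]. For arbitrary curvature, the algorithm of [2] loses at most a factor $2\min\{\alpha+1,N-\alpha\}$ with $N$ robots. Liu et al. [5] reproduce the centralized solution by consensus. They need a connected graph, and their number of rounds grows with its diameter.

Without attacks, greedy planning in non-communicating groups loses a factor proportional to the number of groups [6], [7]. Randomized decisions under compromised communication are considered in [8]. The closest precedent is by Dobzinski, Nisan, and Oren [9]. For simultaneous bipartite matching with $n$ players and short messages, they show that randomization lowers the loss from about $n$ to about $\sqrt n$. Our $\sqrt K$ term is the same phenomenon, and Theorem 3 adapts their hidden-item instance. Their model has no attacker, and we know of no earlier analysis of randomized isolated cliques under attacks.

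Our proofs borrow four further ideas: setting aside the individually strongest robots [2]–[4], local greedy summaries [10], minimizing a submodular function minus a modular one [11], and union bounds over spanning sets, as in matroid sampling [12].

**Contributions.** We determine how attacks erode the benefit of randomization.

A. *Shared coins* (Sections III and IV). `HRM` loses a factor $O(\alpha+\sqrt K)$ for every monotone submodular objective and all clique sizes. For $\alpha\le K/2$, this is optimal. For $\alpha\ge\sqrt K$, it matches the order of the centralized bound $2(\alpha+1)$ of [2], without a message between cliques.

B. *Private coins* (Section V). Without the shared bit, the term $\sqrt K$ grows to $\sqrt K\,\alpha^{1/4}$. We give an algorithm and a lower bound with these exponents. The gap is caused by the attacker: for $\alpha=0$, the two models agree up to a constant.

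The results are asymptotic, and we have not optimized the constants. All proofs are in the Appendix.

## II. Problem Formulation

We use the framework of [1] and allow random choices.

*a) Robots and cliques:* The team $\mathcal R$ is partitioned into given cliques $\mathcal C_1,\dots,\mathcal C_K$.

*b) Actions:* Robot $i$ has a finite nonempty action set $\mathcal X_i$. These sets are disjoint, with union $\mathcal X$. An *assignment* $\mathcal S$ contains one action per robot, and $\mathcal S(\mathcal W)$ is its restriction to the robots $\mathcal W$.

*c) Objective function:* $f:2^{\mathcal X}\to\mathbb R$ is non-decreasing and submodular, with $f(\emptyset)=0$. We write $f(\mathcal T\mid\mathcal Y)=f(\mathcal T\cup\mathcal Y)-f(\mathcal Y)$. Let $v_i=\max_{x\in\mathcal X_i}f(x)$, and call a fixed maximizer the *default* action of robot $i$. Sums are abbreviated as in $v(\mathcal W)=\sum_{i\in\mathcal W}v_i$.

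*d) Attacks:* The number $\alpha$ is known, and we put $a=\alpha+1$. Define
$$\operatorname{val}(\mathcal S)=\min_{\mathcal A\subseteq\mathcal S,\ |\mathcal A|\le\alpha}f(\mathcal S\setminus\mathcal A),\qquad f^\star=\max_{\mathcal S}\operatorname{val}(\mathcal S).$$

*e) Information and coins:* Clique $k$ knows its index, the partition, and $\alpha$. It sees $f$ only through its values on subsets of $\mathcal X_{\mathcal C_k}=\bigcup_{i\in\mathcal C_k}\mathcal X_i$. These subsets may contain several actions of one robot. An algorithm has *private coins* if different cliques use independent random bits. It has *shared coins* if they may also read common bits, for example bits loaded before deployment. The instance is fixed before any bit is drawn.

**Problem 1** (Randomized attack-robust planning in isolated cliques). *Find an algorithm with the smallest ratio $\rho$ such that, on every instance, its output satisfies*
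$$\mathbb E[\operatorname{val}(\mathcal S)]\ge f^\star/\rho .$$

The minimum over attacks lies inside the expectation, so no coin has to be kept secret.

## III. A Distributed Algorithm: `HRM`

`HRM` has two steps. Each clique first builds a short *menu* of actions for each of its robots. Each robot then draws from its menu or plays its default.

> **Algorithm 1:** Hedged robust maximization (`HRM`).
>
> 1. Read one shared fair bit. If it is 0, all robots play their defaults; stop.
> 2. Set $t=\lceil\sqrt K\rceil$ and $\Lambda=4(t+a)$.
> 3. Each clique runs `MENU`$(t,0,0)$.
> 4. Independently, each robot $i$ draws at most one action from its menu, choosing $x$ with the probability $p_x$ in (1).
> 5. Each robot plays its drawn action, or its default if it drew none.

### A. Menu construction (Step-1 of `HRM`)

The menus $\mathcal M_i$ grow greedily, and each action is weighted by its marginal gain. The parameters $n$ and $\varepsilon$ are needed only in Section V.

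> **Algorithm 2:** `MENU`$(t,n,\varepsilon)$ in a clique $\mathcal C$.
>
> 1. Call the $\min\{n,|\mathcal C|\}$ robots with the largest $v_i$ *guards*. Set $\mathcal M$ and all $\mathcal M_i$ to $\emptyset$. Make all robots active.
> 2. While some robot is active:
>    - Take an active robot $i$ with the smallest *load* $\omega_i=v_i+w(\mathcal M_i)$, and take $x\in\arg\max_{x\in\mathcal X_i}f(x\mid\mathcal M)$.
>    - If $f(x\mid\mathcal M)=0$, or if $i$ is a guard and $f(x\mid\mathcal M)<\varepsilon v_i$, deactivate $i$.
>    - Otherwise, set $w_x=f(x\mid\mathcal M)$ and add $x$ to $\mathcal M_i$ and $\mathcal M$. If now $|\mathcal M_i|=t$, deactivate $i$.

Serving the smallest load first keeps one robot from claiming many targets before its neighbors get a turn. Such a claim could be erased by a single attack.

### B. Action sampling (Step-2 of `HRM`)

With $\omega_i$ the final load, an action $x\in\mathcal M_i$ is drawn with probability
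$$p_x=\frac1\Lambda\Big(1+\frac{a\,w_x}{\omega_i}\Big).\tag{1}$$
For each robot, these probabilities sum to at most $(t+a)/\Lambda\le1/4$. The first term explores the menu uniformly. The second favors actions of large weight, which must be drawn often enough across the team to outnumber the attacks.

## IV. Performance Analysis of `HRM`

### A. Running time and approximation performance

**Theorem 1** (Computational performance). *In `HRM`, clique $k$ evaluates $f$ at most $O(\sqrt K\,|\mathcal X_{\mathcal C_k}|)$ times and sends no message to another clique.*

**Theorem 2** (Approximation performance of `HRM`). *For all $K$, $\alpha$, and clique sizes, `HRM` has ratio at most $4352\Lambda=O(\alpha+\sqrt K)$.*

### B. Optimality

**Theorem 3** (Lower bound for shared coins). *Let $\alpha\le K/2$, and fix any clique sizes. Every shared-coin algorithm has ratio at least $\max\{\sqrt K/4,\ \alpha/5\}$. Every deterministic algorithm has ratio at least $K/2$. Both bounds hold already for target coverage.*

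Hence the optimal shared-coin ratio is $\Theta(\alpha+\sqrt K)$. Randomization keeps its full benefit up to about $\sqrt K$ attacks, and the loss then grows linearly.

**Remark 1.** A few more communication hops do not help. Consider any planar deployment with communication range $r_c$. Let the cliques be the $K$ occupied cells of a square grid with cell diameter $r_c$. For any $h\ge1$, there are $K'=\Omega(K/h^2)$ robots at pairwise distance above $2hr_c$. For $\alpha\le K'/2$, the proof of Theorem 3 applies to these robots. It gives the bound $\Omega(\alpha+\sqrt{K'})$ for every algorithm in which a robot sees $f$ only on the actions of its $h$-hop neighborhood.

## V. Privately Hedged Robust Maximization

The shared bit gives the team a constant probability that nobody gambles. This matters when only $\alpha+1$ robots are useful, since the attacker then spares the robot with the worst action. Independent cliques can obtain the same protection only by gambling rarely.

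### A. Limiting risky actions

Call $x\in\mathcal M_i$ *risky* if $w_x<\varepsilon v_i$, and *safe* otherwise. Guards have only safe actions. The other robots of a clique take their risks together, on one rare event. We use the parameters
$$\gamma=4+\frac{\sqrt K}{a^{3/4}},\qquad \ell=4+2\log_\gamma a,\qquad \Lambda=10\big(a+a^{1/4}\sqrt{K\ell}\big),$$
$$t=\lceil K/\Lambda\rceil,\qquad \varepsilon=\ell/\Lambda,\qquad q=t\ell/\Lambda,\qquad n=\lfloor4aq\rfloor.$$

> **Algorithm 3:** Privately hedged robust maximization (`PHRM`).
>
> 1. Each clique runs `MENU`$(t,n,\varepsilon)$ and computes the $p_x$ by (1).
> 2. Each clique independently becomes *bold* with probability $q$.
> 3. Given these outcomes, each robot independently draws at most one action from its menu. A safe $x$ has probability $p_x$. A risky $x$ has probability $p_x/q$ if the clique is bold, and $0$ otherwise.
> 4. Each robot plays its drawn action, or its default if it drew none.

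### B. Performance analysis of `PHRM`

**Theorem 4** (Approximation performance of `PHRM`). *For all $K$, $\alpha$, and clique sizes, `PHRM` is well defined and has ratio at most*
$$2560\Lambda=O\big(\alpha+\sqrt{K\ell}\,(\alpha+1)^{1/4}\big).$$

Here $\ell\le4+\log_2a$ always, and $\ell=O(1/\eta)$ if $a\le K^{2/3-\eta}$ with $\eta>0$.

**Theorem 5** (Lower bound for private coins). *Let $(\ln K)^4\le\alpha\le K/2$, and let every clique have more than $\alpha$ robots. Every private-coin algorithm has ratio at least $\sqrt K\,\alpha^{1/4}/17$, already for weighted target coverage.*

**Corollary 1.** *Let $K\ge2$ and $\alpha\le K/2$, and let every clique have more than $\alpha$ robots. The optimal private-coin ratio is within a factor $O(\log K)$ of*
$$\alpha+\sqrt K\,(\alpha+1)^{1/4}.$$
*It is within a constant factor if $\alpha=\Theta(K^c)$ for a fixed $c\in[0,1]$ other than $2/3$.*

The optimal ratios for $\alpha=\Theta(K^c)$ are therefore as follows.

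| | Deterministic | Private coins | Shared coins |
|---|---|---|---|
| $0\le c\le1/2$ | $\Omega(K)$ | $\Theta(K^{1/2+c/4})$ | $\Theta(K^{1/2})$ |
| $1/2<c<2/3$ | $\Omega(K)$ | $\Theta(K^{1/2+c/4})$ | $\Theta(K^c)$ |
| $2/3<c\le1$ | $\Omega(K)$ | $\Theta(K^c)$ | $\Theta(K^c)$ |

## VI. Conclusion

Randomization helps isolated cliques even against an attacker who sees its outcome. One shared bit suffices for the optimal ratio $\Theta(\alpha+\sqrt K)$, and doing without it can cost a further factor $\Theta(K^{1/8})$.

Our upper bounds hold for every $\alpha$, but we have not determined the optimal ratio for $\alpha>K/2$. Our lower bounds use large action sets and targets that many cliques can reach, so better ratios may hold under geometric restrictions. We have not evaluated the algorithms numerically.

## Appendix

### A. Two lemmas

Throughout this subsection, the menus come from `MENU`$(t,n,\varepsilon)$, and
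$$t+a\le\Lambda/4,\qquad K(1/t+n\varepsilon)\le2\Lambda.\tag{2}$$

For a menu action $x$, let $\mathcal M^{<x}$ be the actions that its clique added before $x$. For $\mathcal Y\subseteq\mathcal X$, put $m_x(\mathcal Y)=f(x\mid\mathcal Y\cup\mathcal M^{<x})$. Submodularity and telescoping give, in each clique,
$$0\le m_x(\mathcal Y)\le w_x,\qquad \sum_{x\in\mathcal M}\big(w_x-m_x(\mathcal Y)\big)=f(\mathcal M)-f(\mathcal M\mid\mathcal Y)\le f(\mathcal Y).\tag{3}$$

Fix $U>0$, which is used only in the analysis, and put $\lambda=U/(16a)$. Call robot $i$ *light* if $v_i\le U/2$, and *heavy* otherwise.

**Lemma 1.** *Fix a clique, an assignment $\mathcal O$ to its light robots, and a set $\mathcal Y$ with $f(\mathcal Y)\le U/8$. Then*
$$f(\mathcal O\mid\mathcal Y)\le128\Lambda\sum_{x\in\mathcal M}p_x\min\{\lambda,m_x(\mathcal Y)\}+\frac U2\Big(\frac1t+n\varepsilon\Big).$$

*Proof.* Robots with $v_i=0$ contribute nothing and may be ignored. Write $m_x=m_x(\mathcal Y)$ and $\theta_i=\min\{1,U/\omega_i\}$, with $\omega_i$ the final load. For $x\in\mathcal M_i$, the bound $m_x\le w_x$ gives
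$$p_x\min\{\lambda,m_x\}\ge p_xm_x\min\Big\{1,\frac\lambda{w_x}\Big\}\ge\frac{m_x}\Lambda\min\Big\{1,\frac{a\lambda}{\omega_i}\Big\}\ge\frac{\theta_im_x}{16\Lambda}.$$
Put $G=\sum_i\theta_i\,m(\mathcal M_i)$. It suffices to prove
$$f(\mathcal O\mid\mathcal Y)\le8G+\frac U2\Big(\frac1t+n\varepsilon\Big).\tag{4}$$

Pause `MENU` at the first moment between iterations when no active robot has load at most $U$. Let $\mathcal M^\circ$ be the actions added so far, and let $b_i$ be the weight of robot $i$'s menu at that moment. Then $f(\mathcal M^\circ)=\sum_ib_i$.

If $b_i>0$, robot $i$ had load at most $U$ just before its latest addition, and that addition had weight at most $v_i$. Hence $v_i\le U$ and $b_i\le U$. The function $\phi_i(b)=\min\{b,\ Ub/(v_i+b)\}$ is non-decreasing, so
$$\sigma:=\sum_i\theta_i\,w(\mathcal M_i)=\sum_i\phi_i\big(w(\mathcal M_i)\big)\ge\sum_i\phi_i(b_i)\ge\tfrac12f(\mathcal M^\circ).\tag{5}$$

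Let $i$ be a light robot, with action $o_i\in\mathcal O$.

- **(i)** If $i$ is active at the pause, then $b_i>U-v_i\ge U/2\ge f(o_i)$.
- **(ii)** If $i$ is inactive at the pause, then $f(o_i\mid\mathcal M^\circ)\le b_i/t$, or else $i$ is a guard and $f(o_i\mid\mathcal M^\circ)\le\varepsilon U/2$. Indeed, if its menu is full, each of its $t$ greedy choices had weight at least $f(o_i\mid\mathcal M^\circ)$. Otherwise the deactivation test gives the bound.

*Case $\sigma\ge U/4$.* By (3), $G\ge\sigma-f(\mathcal Y)\ge\sigma/2$. By (i), (ii), and (5),
$$f(\mathcal O\mid\mathcal Y)\le f(\mathcal M^\circ)+\sum_if(o_i\mid\mathcal M^\circ)\le2f(\mathcal M^\circ)+\frac{n\varepsilon U}2\le8G+\frac{n\varepsilon U}2 .$$

*Case $\sigma<U/4$.* By (5), $f(\mathcal M^\circ)<U/2$, so (i) does not occur. If $b_i>0$, then $\phi_i(U)\ge U/2>\sigma$. This forces $w(\mathcal M_i)<U$, and thus $\theta_i\ge1/2$. Since $\mathcal M^\circ$ is an initial segment of the added actions,
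$$G\ge\tfrac12m(\mathcal M^\circ)=\tfrac12f(\mathcal M^\circ\mid\mathcal Y).$$
By (ii),
$$f(\mathcal O\mid\mathcal Y)\le f(\mathcal M^\circ\mid\mathcal Y)+\sum_if(o_i\mid\mathcal M^\circ)\le2G+\frac U{2t}+\frac{n\varepsilon U}2 .$$
Both cases give (4). ∎

**Lemma 2.** *Let $\mathcal D_k$ be the set of actions drawn in clique $k$. Suppose that $\mathcal D_1,\dots,\mathcal D_K$ are independent, and that each menu action $x$ is drawn with probability $p_x$. If some assignment $\mathcal O$ to all light robots has $f(\mathcal O)\ge34\Lambda U$, then $\mathbb E[\operatorname{val}(\mathcal S)]\ge U/64$.*

*Proof.* We give each drawn action a credit $z_x\in[0,\lambda]$, so that every set of drawn actions is worth at least half its total credit.

*Construction.* Start with $\mathcal Y_0=\mathcal P_0=\emptyset$. For $k=1,\dots,K$:

1. Set $z_x=\min\{\lambda,m_x(\mathcal Y_{k-1})\}$ for each $x\in\mathcal D_k$.
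2. Let $\mathcal T_k$ minimize $f(\mathcal T\mid\mathcal Y_{k-1})-z(\mathcal T)$ over $\mathcal T\subseteq\mathcal P_{k-1}\cup\mathcal D_k$, with fixed tie-breaking.
3. Set $\mathcal Y_k=\mathcal Y_{k-1}\cup\mathcal T_k$ and $\mathcal P_k=(\mathcal P_{k-1}\cup\mathcal D_k)\setminus\mathcal T_k$.

Comparing $\mathcal T_k$ with $\emptyset$ and with $\mathcal T_k\cup\mathcal T$ gives
$$f(\mathcal T_k\mid\mathcal Y_{k-1})\le z(\mathcal T_k),\qquad f(\mathcal T\mid\mathcal Y_k)\ge z(\mathcal T)\ \text{ for all }\mathcal T\subseteq\mathcal P_k.\tag{6}$$
Let $\mathcal D=\bigcup_k\mathcal D_k$ and $Z=z(\mathcal D)$. The first inequality yields $f(\mathcal Y_K)\le Z$.

*Credits survive attacks.* For $\mathcal T\subseteq\mathcal D_k$, telescoping in menu order gives $f(\mathcal T\mid\mathcal Y_{k-1})\ge z(\mathcal T)$. By (6), the same holds for $\mathcal T\subseteq\mathcal P_{k-1}$. A subset of $\mathcal T_k$ has at least half its credit in one of these two sets. Hence $f(\mathcal T\mid\mathcal Y_{k-1})\ge z(\mathcal T)/2$ for all $\mathcal T\subseteq\mathcal T_k$.

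The sets $\mathcal T_1,\dots,\mathcal T_K,\mathcal P_K$ partition $\mathcal D$. So every $\mathcal T\subseteq\mathcal D$ satisfies
$$f(\mathcal T)\ge\sum_kf(\mathcal T\cap\mathcal T_k\mid\mathcal Y_{k-1})+f(\mathcal T\cap\mathcal P_K\mid\mathcal Y_K)\ge z(\mathcal T)/2 .$$
An attack removes credit at most $\alpha\lambda\le U/16$. Therefore
$$\operatorname{val}(\mathcal S)\ge\tfrac12(Z-U/16).\tag{7}$$

*Credits are large.* If $\Pr[Z>U/8]\ge1/2$, the lemma follows from (7) and $\operatorname{val}\ge0$. Assume therefore that $\Pr[Z\le U/8]\ge1/2$. Put
$$g_k=\sum_xp_x\min\{\lambda,m_x(\mathcal Y_{k-1})\}\ge0,$$
where $x$ ranges over the menus of clique $k$. Since $\mathcal Y_{k-1}$ is independent of $\mathcal D_k$, we have $\mathbb EZ=\mathbb E\sum_kg_k$.

When $Z\le U/8$, every $f(\mathcal Y_k)$ is at most $U/8$. On this event, Lemma 1 and (2) give
$$128\Lambda\sum_kg_k\ge\sum_kf\big(\mathcal O(\mathcal C_k)\mid\mathcal Y_{k-1}\big)-\Lambda U\ge f(\mathcal O)-f(\mathcal Y_K)-\Lambda U\ge32\Lambda U.$$
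Thus $\mathbb EZ\ge\frac12\cdot\frac U4$, and (7) gives $\mathbb E[\operatorname{val}(\mathcal S)]\ge U/32$. ∎

### B. Proofs of Theorems 1 and 2

`MENU` selects robot $i$ at most $t$ times, and each selection costs $O(|\mathcal X_i|)$ evaluations within the clique. This proves Theorem 1.

For Theorem 2, the parameters of `HRM` satisfy (2). Assume $f^\star>0$, let $\mathcal S^\star$ be optimal, and put $U=f^\star/(34\Lambda)$.

If more than $\alpha$ robots are heavy, one of them survives every attack. So $\operatorname{val}(\mathcal S)>U/2$ when the shared bit is 0.

Otherwise, removing all heavy robots is a feasible attack on $\mathcal S^\star$. The light part of $\mathcal S^\star$ then has value at least $f^\star=34\Lambda U$. When the shared bit is 1, Lemma 2 gives expected value at least $U/64$.

In both cases $\mathbb E[\operatorname{val}(\mathcal S)]\ge U/128=f^\star/(4352\Lambda)$. ∎

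### C. Proof of Theorem 3

Give one robot in each clique $d$ actions, and let all other robots cover nothing. One of the $d$ actions, at a hidden position, covers a target private to that robot. The other $d-1$ actions cover one each of $d-1$ targets common to all cliques. Then $f^\star\ge K-\alpha\ge K/2$.

Every set of $j$ actions of such a robot has value $j$. So the cliques' inputs do not depend on the hidden positions.

For a deterministic algorithm, take $d=2$ and hide each private target behind the action that is not chosen. The value is at most 1, so $\rho\ge K/2$.

For a randomized algorithm, choose the hidden positions independently and uniformly. The number $Z$ of private targets covered is binomial with parameters $K$ and $1/d$. Attacking the robots that cover them gives
$$\operatorname{val}(\mathcal S)\le d-1+(Z-\alpha)^+ .$$
With $d=\lceil\sqrt K\rceil$, the expectation is at most $2\sqrt K$. Hence $\rho\ge\sqrt K/4$.

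For $\alpha\ge1$, take $d=\lceil2K/\alpha\rceil$, so that $\operatorname{Var}Z\le\mathbb EZ\le\alpha/2$. Apply the inequality $(y-\alpha/2)^+\le y^2/(2\alpha)$ to $y=Z-\mathbb EZ$. It gives $\mathbb E(Z-\alpha)^+\le1/4$. The expected value is then at most $2K/\alpha+1/4\le5K/(2\alpha)$. Hence $\rho\ge\alpha/5$. ∎

### D. Proof of Theorem 4

*Parameters.* We have
$$4\le\ell\le4+\log_2a\le4\sqrt a,\qquad \Lambda\ge\max\{30,\ 20\sqrt K,\ 10a,\ 2\gamma a\}.$$
Thus $t+a\le\Lambda/400+\Lambda/30+\Lambda/10\le\Lambda/4$, and $K/t\le\Lambda$. Next, $Kn\varepsilon\le4Kat\ell^2/\Lambda^2$.

- If $K\ge\Lambda$, then $t\le2K/\Lambda$, so $Kn\varepsilon\le8K^2a\ell^2/\Lambda^3\le\Lambda$.
- If $K<\Lambda$, then $t=1$, so $Kn\varepsilon\le64a^2/\Lambda\le\Lambda$.

This proves (2). Moreover, $q\le K\ell/\Lambda^2+\ell/\Lambda<1$. A risky action has $p_x\le(1+a\varepsilon)/\Lambda\le\ell/(2\Lambda)$. Even in a bold clique, a robot's probabilities therefore sum to at most $1/4+t\ell/(2\Lambda q)=3/4$. So `PHRM` is well defined. Unconditionally, it draws each menu action $x$ with probability $p_x$.

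*Two easy cases.* Assume $f^\star>0$, let $\mathcal S^\star$ be optimal, and put $U=f^\star/(40\Lambda)$. We show that $\mathbb E[\operatorname{val}(\mathcal S)]\ge U/64$. Let $\mathcal L$ and $\mathcal H$ be the light and heavy robots, and let $h=|\mathcal H|$.

If $f(\mathcal S^\star(\mathcal L))\ge34\Lambda U$, Lemma 2 applies.

If $h\ge2a$, fix $2a$ heavy robots. In expectation, at most $a/2$ of them draw an action. By Markov's inequality, with probability at least $1/2$, at least $a$ of them play their defaults. In that event $\operatorname{val}(\mathcal S)>U/2$.

From now on, assume $f(\mathcal S^\star(\mathcal L))<34\Lambda U$ and $h<2a$. If $\mathcal W\subseteq\mathcal H$ omits at most $\alpha$ heavy robots, then $f^\star\le f(\mathcal S^\star(\mathcal L))+v(\mathcal W)$. Hence
$$v(\mathcal W)>6\Lambda U.\tag{8}$$

*Excluding risky actions.* At most $h/(n+1)<1/(2q)$ cliques contain more than $n$ heavy robots. With probability at least $1/2$, none of them is bold. Condition on any outcome of the clique coins with this property. In all other cliques, every heavy robot is a guard. So the heavy robots now draw independently and draw only safe actions, each with probability $p_x$.

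*Few safe actions are redundant.* Say that $\mathcal Y$ *masks* a menu action $x$ if $f(x\mid\mathcal Y)<w_x/2$. Supersets of $\mathcal Y$ then mask $x$ too, and the empty set masks nothing. By (3), the actions of one clique that $\mathcal Y$ masks have total weight at most $2f(\mathcal Y)$.

For a safe $x\in\mathcal M_i$, the bounds $\omega_i\ge v_i$ and $v_i\le w_x/\varepsilon$ give
$$v_ip_x\le\frac{v_i+aw_x}\Lambda\le w_x\Big(\frac1\ell+\frac a\Lambda\Big)\le\frac{w_x}2 .$$
Fewer than $2a$ cliques contain heavy robots. Therefore, for every $\mathcal Y$,
$$\sum_{i\in\mathcal H}\ \sum_{\substack{x\in\mathcal M_i\text{ safe}\\ \mathcal Y\text{ masks }x}}v_ip_x\le2af(\mathcal Y).\tag{9}$$

Let $\mathcal H_j=\{i\in\mathcal H:2^j\le v_i<2^{j+1}\}$ for $j\in\mathbb Z$. For nonempty $\mathcal B\subseteq\mathcal H$, let $Z_j(\mathcal B)$ count the robots of $\mathcal H_j\setminus\mathcal B$ that draw an action masked by $\mathcal S(\mathcal B)$. Given the draws of $\mathcal B$, this is a sum of independent indicators. Let $\mu_j(\mathcal B)$ be its conditional mean.

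The conditional mean of $\gamma^{Z_j(\mathcal B)}$ is at most $e^{(\gamma-1)\mu_j(\mathcal B)}\le\gamma^{\gamma\mu_j(\mathcal B)}$. By Markov's inequality, the bound
$$Z_j(\mathcal B)\le\gamma\mu_j(\mathcal B)+\ell|\mathcal B|\tag{10}$$
fails with probability at most $\gamma^{-\ell|\mathcal B|}$. We have $\gamma^\ell=\gamma^4a^2\ge64h^2$, and at most $h$ classes $\mathcal H_j$ are nonempty. So (10) fails for some pair $(j,\mathcal B)$ with probability at most
$$\sum_{b\ge1}h^{b+1}(64h^2)^{-b}<\tfrac12 .$$

*Every attack leaves value.* Suppose (10) holds for all pairs. Let $\mathcal W$ be the heavy survivors of any attack, and suppose $f(\mathcal S(\mathcal W))\le U/2$. A heavy robot's default is worth more than $U/2$, so every robot of $\mathcal W$ drew a safe action.

Scan $\mathcal W$ in non-increasing order of $v_i$, starting from $\mathcal B=\emptyset$. Add a robot to $\mathcal B$ whenever the current $\mathcal S(\mathcal B)$ does not mask its action. Adding robot $i$ raises $f(\mathcal S(\mathcal B))$ by at least $\varepsilon v_i/2$. So, at the end,
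$$v(\mathcal B)\le U/\varepsilon=\Lambda U/\ell .$$

Let $\mathcal B_j=\{i\in\mathcal B:v_i\ge2^j\}$. By the scanning order, $\mathcal S(\mathcal B_j)$ masks the action of every robot in $(\mathcal W\setminus\mathcal B)\cap\mathcal H_j$. If such a robot exists, $\mathcal B_j$ is nonempty. Summing (10) over these $j$ gives
$$v(\mathcal W\setminus\mathcal B)\le\sum_j2^{j+1}\big(\gamma\mu_j(\mathcal B_j)+\ell|\mathcal B_j|\big)\le4\gamma a\,f(\mathcal S(\mathcal B))+4\ell\,v(\mathcal B)\le5\Lambda U.$$
The second inequality uses (9) with $\mathcal Y=\mathcal S(\mathcal B)$, together with $\sum_{j:2^j\le v_i}2^{j+1}\le4v_i$. The third uses $2\gamma a\le\Lambda$. Hence $v(\mathcal W)\le6\Lambda U$, contradicting (8).

So $\operatorname{val}(\mathcal S)>U/2$ with probability at least $1/4$. In all cases, $\mathbb E[\operatorname{val}(\mathcal S)]\ge U/64=f^\star/(2560\Lambda)$. ∎

### E. Proof of Theorem 5

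Fix a private-coin algorithm with ratio $\rho$. If $\rho>K/8$, we are done. Otherwise $K\ge8$, and we put
$$d=\Big\lfloor\frac K{8\rho}\Big\rfloor\ge\frac K{16\rho},\qquad J=\Big\lceil\frac{8\rho}d\Big\rceil .$$

There is one *main* target, of weight 1. For $1\le u\le a$, a clique has *type $u$* if its first $u$ robots are *useful* and the others cover nothing. Each useful robot has one action covering the main target, and $d$ *side* actions. The clique's $ud$ side actions cover one each of $ud$ distinct targets of weight $1/(ud)$.

Let $q_k(u)$ be the probability that clique $k$, when it has type $u$, plays at least one side action. This probability does not depend on the rest of the instance.

*Step 1: cliques must gamble.* Give all cliques type $u$. For each useful robot, let one side action, chosen independently and uniformly, cover a private target. Let the other $u(d-1)$ side targets be the same in all cliques. Covering the private targets shows that
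$$f^\star\ge\frac{Ku-\alpha}{ud}\ge\frac K{2d}.$$
The main and common targets weigh less than 2 in total. In expectation, clique $k$ plays at most $uq_k(u)$ side actions, and each is private with probability $1/d$. Hence
$$\frac K{2d\rho}\le2+\frac1{d^2}\sum_kq_k(u).$$
The left side is at least 4. So, for every $u$,
$$\frac1K\sum_kq_k(u)\ge\frac d{4\rho}\ge\frac2J.\tag{11}$$

*Step 2: independent gambles are punished.* Suppose $a\ge2J$, and let $s\ge0$ be the largest integer with $2J4^s\le a$. For each $j=0,\dots,s$, give type $4^{s-j}$ to $J2^j$ cliques. Choose all these cliques uniformly at random without replacement. They contain $J4^s\sum_j2^{-j}<a$ useful robots, so fewer than $a\le K$ cliques are needed.

In one further clique, add useful robots whose only action covers the main target, until the team has exactly $a=\alpha+1$ useful robots. All remaining robots cover nothing. Sending every useful robot to the main target shows that $f^\star\ge1$.

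The attacker can remove all useful robots except one of its choice. So $\operatorname{val}(\mathcal S)\le1$ always. If a clique of type $4^{s-j}$ plays a side action, then $\operatorname{val}(\mathcal S)\le4^j/(4^sd)$.

Let $E_j$ be the event that no clique of type $4^{s-j}$ plays a side action. Since the coins are private, $\Pr[E_j]$ is the mean of $\prod_k(1-q_k(4^{s-j}))$ over all sets of $J2^j$ cliques. Maclaurin's inequality states that the mean product over $b$-element subsets of nonnegative numbers is at most the $b$-th power of their mean. With (11), it gives $\Pr[E_j]\le e^{-2^{j+1}}$.

Splitting according to the first $j$ for which $E_j$ fails, we obtain
$$\frac1\rho\le\mathbb E[\operatorname{val}(\mathcal S)]\le\frac1{4^sd}\Big(1+\sum_{j\ge1}4^je^{-2^j}\Big)+e^{-2^{s+1}}\le\frac2{4^sd}+e^{-2^{s+1}} .$$
One of the last two terms is at least $1/(2\rho)$. Since $2\rho\le K$,
$$4^s\le\max\{4\rho/d,\ (\ln K)^2/4\}.\tag{12}$$

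*Step 3: combining the bounds.* Put $y=16\rho^2/K$. Then $y\ge\rho/d$, and $y\ge1$ by Theorem 3. Hence $J\le9y$. The maximality of $s$, (12), and $(\ln K)^2\le\sqrt a$ give
$$a<8J4^s\le\max\{288y^2,\ 18y\sqrt a\}.$$
If instead $a<2J$, then $a<18y\le288y^2$ directly. In both cases $y\ge\sqrt a/18$. Thus $\rho^2\ge K\sqrt a/288$, and $\rho\ge\sqrt K\,\alpha^{1/4}/17$. ∎

### F. Proof of Corollary 1

Let $\Phi=\alpha+\sqrt K\,a^{1/4}$. If $\alpha\ge(\ln K)^4$, Theorems 3–5 place the optimal ratio between $\Omega(\Phi)$ and $O(\Phi\sqrt{\log K})$. Otherwise $\ell=O(1)$ and $a^{1/4}=O(\log K)$, so Theorems 3 and 4 place it between $\Omega(\Phi/\log K)$ and $O(\Phi)$.

Now let $\alpha=\Theta(K^c)$. The lower bound $\Omega(\Phi)$ follows from Theorem 3 if $c=0$, and from Theorems 3 and 5 if $c>0$. Theorem 4 gives $O(\Phi)$ for $c<2/3$, where $\ell=O(1)$. It also gives $O(\Phi)$ for $c>2/3$, where $a^{1/4}\sqrt{K\ell}=o(a)$. ∎

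## References

[1] L. Zhou, V. Tzoumas, G. J. Pappas, and P. Tokekar, "Distributed attack-robust submodular maximization for multi-robot planning," arXiv:1910.01208.

[2] L. Zhou, V. Tzoumas, G. J. Pappas, and P. Tokekar, "Resilient active target tracking with multiple robots," arXiv:1809.04032.

[3] V. Tzoumas, A. Jadbabaie, and G. J. Pappas, "Resilient non-submodular maximization over matroid constraints," arXiv:1804.01013.

[4] J. B. Orlin, A. S. Schulz, and R. Udwani, "Robust monotone submodular function maximization," arXiv:1507.06616.

[5] J. Liu, L. Zhou, P. Tokekar, and R. K. Williams, "Distributed resilient submodular action selection in adversarial environments," arXiv:2105.07305.

[6] B. Gharesifard and S. L. Smith, "Distributed submodular maximization with limited information," arXiv:1706.04082.

[7] D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden, "The impact of information in distributed submodular maximization," arXiv:1807.10639.

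[8] C. Hill, B. Collins, and P. N. Brown, "Randomization to balance performance under nominal and compromised communication," arXiv:2610.31957.

[9] S. Dobzinski, N. Nisan, and S. Oren, "Economic efficiency requires interaction," arXiv:1311.4721.

[10] B. Mirzasoleiman, A. Karbasi, R. Sarkar, and A. Krause, "Distributed submodular maximization: Identifying representative elements in massive data," in *Advances in Neural Information Processing Systems*, 2013.

[11] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[12] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Mathematical Programming*, vol. 82, 1998.
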